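# The Service Rate Cost of Age-Agnostic Scheduling in a Multi-Source Status Update System with Dedicated and Shared Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ generate-at-will sources, each with its own server, which also share one additional server. Service times are exponential, and no server idles or preempts. The known schedulers for the shared server are age-agnostic: they do not observe the dedicated servers. We determine what this restriction costs. To match the weighted age of information (AoI) of the best age-aware scheduler in every $N$-source system, an age-agnostic scheduler needs a shared server that is faster by a factor of $\frac23\ln\frac{4N}{e\ln N}+o(1)$, and this factor suffices. At equal rates, the AoI reduction obtained from the shared server can be larger for an age-aware scheduler by a factor of $\frac34(\ln\frac{3N}{2}+\gamma)+o(1)$, where $\gamma$ is Euler's constant, and by no more. Probabilistic scheduling attains both bounds, so cyclic scheduling improves neither by more than $o(1)$. The AoI itself cannot be reduced below half that of the optimal probabilistic scheduler.

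## I. Introduction

A monitor that receives updates over two paths keeps the fresher one, so a second path can only lower the age of information (AoI). When a second path per source is too expensive, one path can be shared. Liyanaarachchi, Ulukus and Akar [1] study this architecture, with $N$ dedicated servers and one shared server. They find the optimal probabilistic scheduler for the shared server, prove that cyclic schedulers can do at least as well, and give two heuristics for constructing them. All of these schedulers are age-agnostic, and [1] gives no lower bound with which to compare them.

The single-server theory suggests that little is lost. There, probabilistic scheduling is within a factor of two of optimal [2]. Since AoI is then inversely proportional to the service rate, a server twice as fast makes up for all missing information.

Dedicated servers change this conclusion. The value of a shared transmission now depends on whether the dedicated server of its source is stuck on an old packet. An age-agnostic scheduler collects the average value, whereas an age-aware scheduler can choose the best of $N$.

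We quantify this effect in the model of [1], which has generate-at-will (GAW) sources and exponential, non-preemptive, work-conserving servers. Our contributions are as follows.

- We give an exact identity for the mean AoI under any causal scheduler, and derive from it bounds that every such scheduler obeys.
- We show that the worst-case speedup of the shared server needed by age-agnostic scheduling is $\frac23\ln\frac{4N}{e\ln N}+o(1)$. The upper bound holds for all service rates and weights. The lower bound holds against every age-agnostic scheduler, with identical sources.
- We determine the worst-case ratio of AoI reductions at equal rates within an additive $1$ for every $N\ge2$, and within $o(1)$ as $N\to\infty$. It grows as $\frac34\ln N$.
- We prove that no causal scheduler has less than half the AoI of the optimal probabilistic scheduler.
- For identical sources, we obtain the exact AoI of a simple age-aware scheduler. We also show that the required speedup remains logarithmic under any fixed feedback delay.

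The logarithmic gaps occur when shared capacity is scarce, so that the shared server removes only a small fraction of the total AoI. This is why they are compatible with the factor of two.

Section II reviews related work, and Sections III and IV define the model and the schedulers. Section V analyzes an arbitrary scheduler, and Section VI states the main theorems. Section VII constructs age-aware schedulers, Section VIII gives numerical values, and Section IX concludes. The theorems are proved in the appendices.

## II. Related Work

The closest work is [1], whose model we adopt. Its analysis uses absorbing Markov chains, as does the single-source dual-server analysis in [3]. The AoI of a parallel system is the minimum of the AoIs of its paths, a fact used in [4], [5] and in our Lemma 1. Recent work on multi-server systems, such as [6], concerns the evaluation of AoI. We know of no earlier lower bound over all schedulers for the model of [1].

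Without dedicated servers, Kadota et al. [2] give a universal lower bound and the factor-two guarantee for randomized scheduling in slotted time. Our Theorem 3 is the analogue for the present model, and its tight example is the familiar single-server one. Cyclic schedulers for a single GAW server are studied in [7]. The variable $Z$ below is the age of served information of Sun and Kompella [8], and the scheduler of Section VII-A is their rule of serving its largest value first. Its exact analysis with dedicated servers appears to be new.

Three ideas come from outside the AoI literature. Measuring missing information by the extra speed that compensates for it is due to Kalyanasundaram and Pruhs [9]. Tsitsiklis and Xu [10] show that a small central server assisting the most loaded of $N$ stations can change the scaling of queueing delay. Sending a second request when the first is late is known as hedging [11].

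## III. System Model

Source $n\in\{1,\dots,N\}$ has a dedicated server $S_n$ of rate $\mu_n>0$ and a weight $w_n>0$, with $\sum_n w_n=1$. The shared server $S$ has rate $\mu>0$. Service times are independent and exponential. Whenever a server delivers a packet, it immediately starts serving a fresh sample. We call these instants its *epochs*.

The epochs therefore form independent Poisson processes. We take those of $S_n$ on the whole real line and those of $S$ on $(0,\infty)$. At time $0$ the monitor is given a fresh sample of every source, which we treat as a packet generated and delivered by $S$ at time $0$.

The AoI $\Delta_n(t)$ is $t$ minus the largest timestamp of source $n$ delivered by time $t$. The weighted AoI of a scheduler is
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[\Delta(t)]\,dt,\qquad \Delta(t)=\sum_n w_n\Delta_n(t).$$
Without the shared server it equals $\Delta_0=\sum_n 2w_n/\mu_n$. The *reduction* achieved by a scheduler is $\Delta_0$ minus its weighted AoI.

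## IV. Scheduling Policies

Let $I(t)$ be the source that $S$ would sample if it had an epoch at time $t$.

- An **age-aware** scheduler may base $I(t)$ on the history of all servers before $t$ and on an independent random seed. Formally, $I$ is any predictable process.
- An **age-agnostic** scheduler may use only the seed and the past epochs of $S$.
- A **cyclic scheduler (CS)** repeats a finite pattern of sources.
- A **probabilistic scheduler (PS)** chooses source $n$ with probability $p_n$, independently at each epoch.

Let $\Delta_{\rm aw}(\mu)$, $\Delta_{\rm ag}(\mu)$, $\Delta_{\rm CS}(\mu)$ and $\Delta_{\rm PS}(\mu)$ be the infima of the weighted AoI over these classes. Then
$$\Delta_{\rm aw}\le\Delta_{\rm ag}\le\Delta_{\rm CS}\le\Delta_{\rm PS}.\tag{1}$$
The last inequality is [1, Theorem 1]. We use it only to carry upper bounds from PS to CS.

For $X\in\{{\rm ag},{\rm CS},{\rm PS}\}$, define the worst-case *speedup* and *reduction ratio* by
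$$s_N^X=\inf\{s\ge1:\ \Delta_X(s\mu)\le\Delta_{\rm aw}(\mu)\text{ in every $N$-source system}\},$$
$$R_N^X=\sup\frac{\Delta_0-\Delta_{\rm aw}(\mu)}{\Delta_0-\Delta_X(\mu)},$$
where the supremum is over all $N$-source systems. Only the shared server is sped up. By (1), it suffices to prove upper bounds for PS and lower bounds for the age-agnostic class.

## V. AoI Analysis

Fix a scheduler and a source $n$. We choose the time unit so that $\mu_n=1$, and omit the index $n$ where possible. Put
$$m=\frac{\mu}{\mu_n},\qquad \alpha=\frac{m}{m+1},\qquad \beta=3-\alpha\in(2,3).$$

Let $B(t)$ be the time since the last epoch of $S_n$, and let $L(t)$ be the duration of its last completed service. These are independent unit exponentials, and the AoI through $S_n$ alone is $B+L$. Let $D(t)\le t$ be the time since $S$ last sampled source $n$. Define
$$Z=\min\{B,D\},\qquad A=\min\{B+L,D\},\qquad Y=A-Z,\qquad V=Z+Y/\beta .$$
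Then $Z\le B$ and $Y\le L$. Between samples, $Z$ grows at unit rate and $Y$ is constant. An epoch of $S_n$ sends $(Z,Y)$ to $(0,Z)$, and a sample by $S$ sends it to $(0,0)$.

We write $\langle X\rangle$ for the limit of $\frac1T\int_0^T\mathbb E[X(t)]dt$ along a sequence $T\to\infty$ on which the finitely many bounded averages that we use converge, for all sources. Every sequence has such a subsequence, and our statements hold for every choice. With $\chi(t)=\mathbf 1\{I(t)=n\}$, let
$$f=\langle\chi\rangle,\qquad r=mf,\qquad y=m\langle\chi V\rangle,\qquad v=y/r .$$
Thus $f$ is the share of source $n$, with $\sum_n f_n=1$, and $v$ is the mean of $V$ at its shared transmissions. If $f=0$, then $y=0$ by the Cauchy–Schwarz inequality, and we set $v=0$.

For a smooth $h\ge0$ with $h(0,0)=0$, Dynkin's formula gives
$$\mathbb E[h(Z(T),Y(T))]+m\int_0^T\mathbb E[\chi h]\,dt=\int_0^T\mathbb E[\mathcal Gh]\,dt,\tag{2}$$
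where $\mathcal Gh=\partial_Zh(Z,Y)+h(0,Z)-h(Z,Y)$. All terms are finite because $Z+Y\le T$.

### A. AoI of an Arbitrary Scheduler

**Lemma 1.** *Every age-aware scheduler satisfies*
$$\langle\Delta_n\rangle=2-\alpha\beta y,\qquad \beta(1-y)=(\beta-1)\langle Z\rangle+\langle Y\rangle.\tag{3}$$

*Proof.* Let $g(t)=t-B(t)-L(t)$, and let $0=t_0<t_1<\cdots$ be the times at which $S$ samples source $n$. Since $S$ delivers in order,
$$B(t)+L(t)-\Delta_n(t)=(-g(t))^++\sum_k\big|(t_{k-1},t_k]\cap(g(t),\infty)\big|,\tag{4}$$
where the sum is over the packets $k\ge1$ delivered by time $t$.

After time $t_k$, the length in the $k$th term equals $A(t_k^-)$ until the next epoch of $S_n$. It then equals $Z(t_k^-)$ until the following epoch, and is zero afterwards. Let $E_1,E_2$ be the waiting times for these two epochs, and let $\sigma$ be the service time of packet $k$. They are independent of each other and of the past, and exponential with rates $1$, $1$ and $m$. The time integral of the $k$th term is
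$$Y(t_k^-)(E_1-\sigma)^++Z(t_k^-)(E_1+E_2-\sigma)^+ .$$
We have $\mathbb E(E_1-\sigma)^+=\alpha$ and $\mathbb E(E_1+E_2-\sigma)^+=2\alpha+(1-\alpha)\alpha=\alpha\beta$. The integral therefore has conditional mean $\alpha\beta V(t_k^-)$.

The packets generated by time $T$ contribute at most $\int_T^\infty(T-g(t))^+dt$ after $T$, and this has mean $3$. The integral of the first term of (4) also has mean $3$. Since $\mathbb E\sum_{0<t_k\le T}V(t_k^-)=m\int_0^T\mathbb E[\chi V]dt$, the first identity follows.

Taking $h=Z$ and $h=Z+Y$ in (2) gives $m\langle\chi Z\rangle=1-\langle Z\rangle$ and $m\langle\chi A\rangle=1-\langle Y\rangle$. The second identity follows from $\beta V=(\beta-1)Z+A$. ∎

### B. Bounds for All Schedulers

Let $\phi(x)=e^x-1-x$.

**Lemma 2.** *Every age-aware scheduler satisfies*
$$\text{(a) } fe^v\le2e,\qquad \text{(b) } r(e^v-1)\le2,\qquad \text{(c) } r\phi(v)\le3(1-y).$$
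*An age-agnostic scheduler also satisfies* (d) $v\le1+1/\beta$.

*Proof.* By (3), $y\le 1$, and we may assume $f>0$.

(a) We have $V\le B+L/2$ and $\mathbb P(B+L/2>x)=2e^{-x}-e^{-2x}$. Averaging $\chi V\le\theta\chi+(V-\theta)^+$ gives $fv\le\theta f+2e^{-\theta}$ for $\theta\ge0$. Take $\theta=\ln(2/f)$.

(b) For $h=e^V-1$ we have $\mathcal Gh=e^{Z/\beta}\le e^{B/2}$, whose mean is $2$. In (2), drop the first term and apply Jensen's inequality to the normalized measure $\chi\,dt\,d\mathbb P$. Then divide by $T$ and let $T\to\infty$.

(c) For $h=\phi(Z/\beta)$ we have $\mathcal Gh=Z/\beta^2-(1-1/\beta)\phi(Z/\beta)$. The left side of (2) is nonnegative, so
$$\langle\phi(Z/\beta)\rangle\le\frac{\langle Z\rangle}{\beta(\beta-1)}\le\frac{\langle Z\rangle}{2}.$$
For $h=\phi(V)$ we have $\mathcal Gh=V+\phi(Z/\beta)$. Jensen's inequality, applied as in (b), gives $r\phi(v)\le\frac32\langle Z\rangle+\langle Y\rangle/\beta$. This is at most $3(1-y)$ by (3), because $\beta\ge2$.

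(d) Here $\chi$ is independent of $(B,L)$, and $V\le B+L/\beta$. ∎

### C. Probabilistic Scheduler AoI

Under PS with probability $p$, the samples of source $n$ by $S$ form a Poisson process of rate $mp$, independent of $S_n$. With $u=1/(1+mp)$, we get $\langle Z\rangle=u$ and $\langle A\rangle=u+u^2$. Lemma 1 yields
$$\langle\Delta_n\rangle=2-\alpha\beta+\alpha(\beta-1)u+\alpha u^2,\tag{5}$$
which is the formula of [1]. It is convex and decreasing in $p$. For $p>0$, (3) also gives
$$\frac1y=1+\frac1{mp}\cdot\frac{\beta-1+u}{\beta+u}\le1+\frac1{mp}\cdot\frac{\beta}{\beta+1}.\tag{6}$$

## VI. The Cost of Age-Agnostic Scheduling

Our main result gives the required speedup up to a vanishing additive term. Its proof is in Appendix A. We write $H_k=\sum_{j\le k}1/j$.

**Theorem 1.** *Let $X\in\{{\rm ag},{\rm CS},{\rm PS}\}$. Then $s_N^X\le4+\frac23H_{2N}$ for every $N$, and*
$$s_N^X=\frac23\ln\frac{4N}{e\ln N}+o(1)\qquad\text{as }N\to\infty .$$

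The leading constant has a simple meaning. On a fast shared server, a packet removes on average $2Z+Y$ from the area under the AoI curve. This is at most $3$ on average for a blindly chosen source, and about $2\ln N$ for the best of $N$ rarely served sources. The lower-order terms come from a trade-off: a slow shared server delivers too late, while a fast one runs out of stuck sources.

We next compare the classes at equal rates. For independent unit exponentials $B_n,L_n$, let
$$\varrho_N=\tfrac14\,\mathbb E\max_{n\le N}(3B_n+L_n).$$
For example, $\varrho_2=45/32$. Since $\mathbb P(B+L/3>x)=\frac32e^{-x}-\frac12e^{-3x}$, the standard asymptotics for maxima give $\varrho_N=\frac34(\ln\frac{3N}2+\gamma)+o(1)$. The next theorem is proved in Appendix B.

**Theorem 2.** *For $X\in\{{\rm ag},{\rm CS},{\rm PS}\}$ and $N\ge2$,*
$$\varrho_N\le R_N^X\le\varrho_N+\min\Big\{1,\ \frac{3}{2(\varrho_N-1)}\Big\}.$$

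The gap in the AoI itself stays bounded, as we prove in Appendix C.

**Theorem 3.** *In every system, $\Delta_{\rm PS}(\mu)\le2\Delta_{\rm aw}(\mu)$. No smaller constant holds for all $N$.*

All three upper bounds are proved source by source. Given an age-aware scheduler, we construct one PS that meets the guarantee for every source at once, whatever the weights.

## VII. Age-Aware Scheduler Construction

This section concerns the *symmetric system*, with $\mu_n=1$, $w_n=1/N$ and $\mu=m$. By Lemma 1,
$$\Delta_0-\langle\Delta\rangle=\frac mN\,\alpha\beta\,\langle V_I\rangle .\tag{7}$$
Since $\alpha(\beta+1)=\alpha(4-\alpha)\le3$, Lemma 2(d) gives
$$\Delta_{\rm ag}(m)\ge2-3m/N\qquad\text{for every }m>0.\tag{8}$$

### A. Least Recently Sampled (LRS) Scheduler

LRS chooses a source with the largest $Z_n$.

**Proposition 1.** *In the symmetric system, the weighted AoI of LRS is*
$$2-\alpha\beta+\alpha\Big(\beta-1+\frac N{N+m}\Big)\frac1N\sum_{k=1}^N\frac k{k+m}.\tag{9}$$

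*Proof.* Starting from any positive time, count the sources that neither server has sampled since then. While $k\ge1$ such sources remain, LRS chooses one of them. The count is therefore a pure death process that starts at $N$ and has rate $k+m$ in state $k$. For $x<t$, its state after time $x$ has the law of $\#\{n:Z_n(t)>x\}$. Integrating over $x$ gives
$$\sum_n\langle Z_n\rangle=\sum_{k=1}^N\frac k{k+m},\qquad \langle\max_nZ_n\rangle=\sum_{k=1}^N\frac1{k+m}.\tag{10}$$

An epoch of $S_n$ sets $Y_n$ to the previous value of $Z_n$, and $Y_n$ keeps this value until source $n$ is sampled again. That sample is taken by $S$ exactly when the other $N-1$ sources are all sampled, and $S$ then has an epoch, before the next epoch of $S_n$. Independently of the past, this has probability
$$\prod_{k=0}^{N-1}\frac{k+m}{k+m+1}=\frac m{N+m}.$$
As $S_n$ has unit rate, the mean holding time equals the complementary probability $N/(N+m)$. Hence $\langle Y_n\rangle=\langle Z_n\rangle N/(N+m)$, and (3) gives (9). ∎

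Delayed feedback is one of the reasons given in [1] for age-agnostic scheduling. A fixed delay does not remove the logarithm.

**Proposition 2.** *Consider the symmetric system with $m=\ln N$, and fix $\delta>0$. There is a scheduler that observes the dedicated servers only with delay $\delta$, and that no age-agnostic scheduler can match with a speedup below $\big(\frac{2+\delta}{3}e^{-\delta}-o(1)\big)\ln N$.*

*Proof.* Choose a source with the largest $\tilde Z_n(t)=\min\{B_n(t-\delta),D_n(t)\}$. The delayed epochs are again independent Poisson processes, so (10) gives $\langle\tilde Z_I\rangle=(1-o(1))\ln N$.

Consider a shared packet generated at time $t$. From its delivery until the second dedicated epoch of its source after $t-\delta$, its term in (4) is at least $\tilde Z_I(t^-)$. These epochs are independent of the scheduler's information. The period thus has conditional mean
$$\mathbb E(E_1+E_2-\delta-\sigma)^+\ge(2+\delta)e^{-\delta}-1/m.$$
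The reduction is therefore at least $\frac mN\big((2+\delta)e^{-\delta}-o(1)\big)\ln N$. By (8), an age-agnostic scheduler with speedup $s$ achieves at most $3sm/N$. ∎

### B. Threshold Scheduler

To obtain the exact constant in Theorem 1, we use $V$ in place of $Z$. The threshold scheduler chooses a source $n\ge2$ with $V_n>\theta$ if there is one, and chooses source $1$ otherwise.

**Proposition 3.** *Fix $\eta\in(0,1)$. In the symmetric system with $m=\frac12\ln N$ and $\theta=\ln(2N/m)-2\eta$, the threshold scheduler has $\langle V_I\rangle\ge\theta-o(1)$ as $N\to\infty$.*

*Proof.* Let $U_n=B_n+L_n/\beta\ge V_n$, and fix $t\ge2\theta+1$. Call a source $n\ge2$ *marked* if $\theta<U_n(t)\le\theta+\eta$ and its last two completed dedicated services each lasted at most $\theta/2$.

Marks depend only on the dedicated servers, so they are independent. Since $\beta\to2$, each has probability
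$$q=(1-e^{-\theta/2})(1-e^{-\eta})\int_0^{\theta/2}e^{-\ell}e^{-(\theta-\ell/\beta)}d\ell=(2+o(1))(1-e^{-\eta})e^{-\theta}.$$
The mean number of marked sources is $(1+o(1))e^\eta(e^\eta-1)m$, which is at least $e^\eta\eta m$ for large $N$.

A marked source has $U_n\le\theta$ throughout its last completed dedicated service. The same holds during its current service up to time $t-\eta$. Hence $S$ did not sample it in $[t-B_n-L_n,\ t-\eta]$. If $S$ did not sample it in $(t-\eta,t)$ either, then $V_n(t)=U_n(t)>\theta$.

It follows that $V_I(t)>\theta$ whenever the marked sources outnumber the epochs of $S$ in $(t-\eta,t)$. The number of those epochs is Poisson with mean $\eta m$. Apply Chernoff bounds to both counts at the level $e^{\eta/2}\eta m$. The failure probability is at most $2e^{-\kappa m}$ for some $\kappa=\kappa(\eta)>0$. Thus $\langle V_I\rangle\ge\theta(1-2N^{-\kappa/2})=\theta-o(1)$. ∎

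## VIII. Numerical Results

We evaluate the formulas for the symmetric system as $N\to\infty$ with $m=rN$. By (5), the optimal PS is uniform, and its AoI tends to $(1+r)^{-1}+(1+r)^{-2}$. By (9), the AoI of LRS tends to
$$\Big(1-r\ln\Big(1+\frac1r\Big)\Big)\Big(1+\frac1{1+r}\Big).$$
The third and fifth columns below follow from (8) and apply to every age-agnostic scheduler.

| $r$ | Optimal PS | Age-agnostic lower bound | LRS | Speedup needed to match LRS |
|---|---|---|---|---|
| 0.2 | 1.528 | 1.400 | 1.176 | $\ge1.37$ |
| 0.1 | 1.736 | 1.700 | 1.451 | $\ge1.82$ |
| 0.02 | 1.942 | 1.940 | 1.825 | $\ge2.92$ |
| 0.002 | 1.994 | 1.994 | 1.973 | $\ge4.47$ |

At $r=0.2$, every cyclic scheduler has an AoI at least 19% above that of LRS. At $r=0.02$, no choice of cyclic pattern improves on PS by more than $0.002$, whereas LRS improves on it by more than $0.11$.

## IX. Conclusion

With dedicated servers present, no constant speedup of the shared server compensates for age-agnostic scheduling. We determined the required speedup and the worst-case ratio of AoI reductions up to $o(1)$, and found that probabilistic scheduling attains both. The AoI itself can be improved by at most a factor of two. We have not determined the exact worst-case value of $\Delta_{\rm CS}/\Delta_{\rm aw}$, which our results place between $1.19$ and $2$. Non-exponential service times and servers that may idle or preempt also remain open.

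## Appendix A: Proof of Theorem 1

**Upper bounds.** Fix an age-aware scheduler at rate $\mu$, and let $s\ge2$. Primes denote the quantities of a PS at rate $s\mu$. By Lemma 1, this PS is at least as good for source $n$ if $\alpha'\beta'y'\ge\alpha\beta y$. The condition is trivial when $y=0$, so assume $y>0$. Then $y<1$ by Lemma 2(c).

Since $\alpha'\beta'\ge\alpha\beta$ and $\beta'+1\ge3$, (6) gives
$$\frac1{\alpha'\beta'y'}\le\frac1{\alpha\beta}+\frac1{3\alpha'smp}.$$
It therefore suffices that
$$sp\ge\frac{\alpha\beta}{3\alpha'}\cdot\frac{fv}{1-y}.\tag{11}$$
Put $\epsilon=1-\alpha=1/(m+1)$. For any $c\in[0,\frac12-\frac1s]$,
$$\frac{\alpha\beta}{3\alpha'}=\frac23\Big(1+\frac\epsilon2\Big)\Big(1-\Big(1-\frac1s\Big)\epsilon\Big)\le\frac23(1-c\epsilon).$$
By Lemma 2(c),
$$\frac v{1-y}=v+\frac{rv^2}{1-y}\le v+\psi(v),\qquad \psi(v)=\frac{3v^2}{\phi(v)}.$$
Here $\psi\le6$, we set $\psi(0)=6$, and $\psi(v)\to0$ as $v\to\infty$. Unused probability can be assigned arbitrarily, because (5) decreases in $p$. Hence a PS satisfying (11) for all sources exists whenever
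$$s\ge\frac23\sum_nf_n\big(x_n+\psi(v_n)\big),\qquad x_n=(1-c\epsilon_n)v_n .\tag{12}$$

For the bound valid for all $N$, take $c=0$. Measure the variables of each source in its own time unit. Then
$$\sum_nf_nv_n=\langle V_I\rangle\le\mathbb E\max_n(B_n+L_n/2)=H_{2N},$$
because $B+L/2$ is distributed as the maximum of two independent unit exponentials. Thus $s=4+\frac23H_{2N}$ satisfies (12).

For the asymptotic bound, fix $\eta\in(0,1)$ and put
$$c=\frac1{2(1+\eta)},\qquad C=\frac{4(1+\eta)^3}{e}.$$
We claim that there is a $K$, depending only on $\eta$, such that every source with $x\ge K$ satisfies
$$\psi(v)\le\eta\qquad\text{and}\qquad fxe^x\le C.\tag{13}$$
The first inequality holds for large $K$ because $v\ge x$. For the second, note that $v\ge x+c\epsilon x$, and consider two cases.

- Suppose $m\ge1/\eta$, so that $1/m\le(1+\eta)\epsilon$. For large $K$ we have $e^v\le(1+\eta)(e^v-1)$, and Lemma 2(b) gives $fe^v\le2(1+\eta)^2\epsilon$. The inequality $e^z\ge ez$ gives $e^v\ge e^x\cdot ec\epsilon x$. Hence $fxe^x\le2(1+\eta)^2/(ec)=C$.
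- Suppose $m<1/\eta$, so that $\epsilon>\eta/(1+\eta)$. Lemma 2(a) gives $fxe^x\le2e\,xe^{-c\epsilon x}$, which is at most $C$ for large $K$.

This proves (13).

Let $W$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$. It is increasing and concave. With $K'=(K+6)e^{K+6}$, every source with $f>0$ satisfies
$$x+\psi(v)\le\eta+W(K'+C/f).$$
Indeed, this follows from (13) when $x\ge K$, and from $\psi\le6$ otherwise. By Jensen's inequality, the sum in (12) is at most $\eta+W(K'+CN)$.

Take $s=\frac23\big(\eta+W(K'+CN)\big)$. For large $N$ we have $c\le\frac12-\frac1s$, so this $s$ works for every system and every scheduler. Since $W(z)=\ln(z/\ln z)+o(1)$,
$$s_N^{\rm PS}\le\frac23\Big(\ln\frac{4N}{e\ln N}+\eta+3\ln(1+\eta)\Big)+o(1).$$
Now let $\eta\to0$.

**Lower bound.** Take the system and scheduler of Proposition 3. By (7) and (8), an age-agnostic scheduler that matches it needs $s\ge\frac13\alpha\beta\langle V_I\rangle$. We have
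$$\alpha\beta=2-\epsilon-\epsilon^2\ge2-\frac1m=2\Big(1-\frac1{\ln N}\Big),$$
and $\theta/\ln N\to1$. Consequently,
$$s_N^{\rm ag}\ge\frac23(\theta-1)-o(1)=\frac23\Big(\ln\frac{4N}{e\ln N}-2\eta\Big)-o(1).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Fix an age-aware scheduler, and let $\lambda_n=\beta_n/(\beta_n+1)\in(\frac23,\frac34)$. Measuring each source in its own time unit, we have
$$\sum_n\lambda_nf_nv_n\le\mathbb E\max_n\big(\lambda_nB_n+(1-\lambda_n)L_n\big)\le\varrho_N.\tag{14}$$
The second inequality holds because the expectation is convex in each $\lambda_n$ and symmetric about $\frac12$. It is therefore nondecreasing in each $\lambda_n$ on $[\frac12,1]$.

For $R>1$, set $p_n=\lambda_nf_nv_n/(R-y_n)$. If $y_n>0$, then (6) shows that a PS at the same rate, with probability at least $p_n$, has $1/y_n'\le R/y_n$. It thus obtains at least a fraction $1/R$ of the reduction of each source. It remains to check that $\sum_np_n\le1$.

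For $R=\varrho_N+1$, this follows from (14) and $y_n\le1$.

Now let $R=\varrho_N+\frac3{2(\varrho_N-1)}$. Since $v^2\le e^v-1$, Lemma 2(b) gives $rv^2\le2$. Hence
$$Rp_n=\lambda_nf_nv_n+f_n\frac{\lambda_nr_nv_n^2}{R-y_n}\le\lambda_nf_nv_n+\frac{3f_n}{2(\varrho_N-1)}.$$
Summing over $n$ and using (14) gives $R\sum_np_n\le R$.

**Lower bound.** In the symmetric system, choose a source with the largest $V_n$. Let $G=\max_n(B_n+L_n)$. If $G\le t$ and $S$ has no epoch in $(t-G,t)$, then $V_n(t)\ge B_n+L_n/3$ for all $n$. Therefore
$$\langle V_I\rangle\ge\mathbb E\Big[e^{-mG}\max_n(B_n+L_n/3)\Big]\longrightarrow\tfrac43\varrho_N\qquad\text{as }m\to0 .$$
Every age-agnostic scheduler has $\langle V_I\rangle\le1+1/\beta$, and this tends to $\frac43$. By (7), $R_N^{\rm ag}\ge\varrho_N$. ∎

## Appendix C: Proof of Theorem 3

Fix an age-aware scheduler, and compare it with the PS that has $p_n=f_n$. By (3), both satisfy
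$$\langle\Delta_n\rangle=(2-\alpha\beta)+\alpha(\beta-2)\langle Z\rangle+\alpha\langle A\rangle,$$
and all three coefficients are nonnegative. With $u=1/(1+r)$ and $x_0=u+u^2$, the PS has $\langle Z\rangle=u$ and $\langle A\rangle=x_0$. It suffices to show that the age-aware scheduler has at least half of each value.

Each shared sample keeps $D\le x$ for at most $x$ time units. The time average of $\mathbb P(D\le x)$ is thus asymptotically at most $rx$, uniformly for bounded $x$. A union bound gives
$$\langle Z\rangle\ge\int_0^u(e^{-x}-rx)\,dx\ge\int_0^u\Big(1-\frac xu\Big)dx=\frac u2,$$
$$\langle A\rangle\ge\int_0^{x_0}\big((1+x)e^{-x}-rx\big)\,dx .$$
Since $u\le1$, we have $e^u\le1+x_0$, which is equivalent to $(1+x_0)e^{-x_0}\ge e^{-u^2}$. The function $\ln(1+x)-x$ is concave and vanishes at $0$. Hence, on $[0,x_0]$,
$$(1+x)e^{-x}\ge e^{-u^2x/x_0}\ge1-u^2x/x_0 .$$
As $rx_0=1-u^2$, the integrand in the bound on $\langle A\rangle$ is at least $1-x/x_0$. Therefore $\langle A\rangle\ge x_0/2$.

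For tightness, let $m\to\infty$ in the symmetric system with $N$ fixed. By (5), the optimal PS has AoI $(N+1+o(1))/m$. By (9), LRS has AoI $(N+3+o(1))/(2m)$. The ratio tends to $2(N+1)/(N+3)$, which approaches $2$ as $N\to\infty$. ∎
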